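# Sharp Rates for the Implicit Bias of Gradient Descent at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Braverman and Lee (2023) proved that gradient descent (GD) with any constant stepsize $\eta$ finds the max-margin direction in separable logistic regression. Their theorem requires non-degenerate data, and its constants are exponential in $\eta$ and in the sample size $n$. We give a sharp form of it. For *every* separable dataset and *every* stepsize, the iterates equal a finite sum of iterated logarithms, plus a fixed vector, plus a vanishing residual whose exact decay exponent we identify. In finite time, the worst-case angle to the max-margin direction is $\sqrt{\log(n)/s_t}+(1+\eta)/s_t$ up to absolute constants, where $s_t=\log(1+\eta\gamma^2t)$ and $\gamma$ is the margin. The worst-case relative margin gap is the square of this quantity. Finally, on every non-degenerate dataset the residual becomes small after $\exp(a_*\eta+O(\sqrt\eta))$ steps, for a geometric constant $a_*>0$.

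## 1 Introduction

On separable data the logistic risk has no minimizer, so the optimizer decides which classifier is learned. *Gradient descent* (GD) with a small stepsize selects the max-margin direction (Soudry et al., 2018; Ji and Telgarsky, 2018). Practical stepsizes are often large enough to make the risk oscillate, a regime called the *edge of stability* (EoS) (Cohen et al., 2021). The following result shows that the selection survives these oscillations.

**Theorem** (Wu et al., 2023, simplified). *On separable, non-degenerate data, GD with any constant stepsize has risk $O(1/t)$. Its component along the max-margin direction grows at least logarithmically. Its orthogonal component stays bounded and minimizes a strongly convex potential at the rate $O(1/\log t)$.*

Later work has determined how long the oscillations can last (Wu et al., 2024; Wen et al., 2026), and has proved directional convergence without non-degeneracy (Feng and Paudice, 2026). However, the directional bounds for large stepsizes carry constants that depend on the stepsize and the data. On degenerate data, the iterates have been located only up to a bounded error, even for small stepsizes. We therefore ask:

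<p align="center"><i>Where exactly do the GD iterates go, and how much does a large stepsize delay their arrival?</i></p>

**Contributions.** We answer both parts with matching upper and lower bounds.

1. On every separable dataset and for every stepsize, we expand the iterates up to a *vanishing* residual and find its exact decay exponent (Theorem 4.1). This settles the role of the non-degeneracy assumption, which Wu et al. (2023) left open.
2. We find the worst-case rates of directional convergence and margin maximization, jointly in $t,\eta,n,\gamma$ and up to absolute constants (Theorem 4.2). The stepsize contributes only a second-order term to the margin gap.
3. On each non-degenerate dataset, we show that the residual needs time exponential in $\eta$ to settle, and we identify the exponent (Theorem 4.3).

## 2 Related Works

**Implicit bias.** For small stepsizes, Soudry et al. (2018, Theorem 13) introduce a hierarchy of max-margin problems and expand the iterates in iterated logarithms with a *bounded* remainder. They prove that the remainder converges for non-degenerate data. When the hierarchy has one level, Vedantam et al. (2026, Theorem B.6) obtain a polynomial rate for the residual from the same eigenvalue and margin gap that appear below. The hierarchy and the one-level upper bound are therefore theirs. Theorem 4.1 adds convergence and rates for any number of levels, together with lower bounds on every dataset.

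Nacson et al. (2019) and Ji and Telgarsky (2021) give margin rates when the risk decreases monotonically. The latter obtain the $\log(n)/\log(t)$ term that also appears in our margin bound. Bao (2026) studies weak alignment early in training.

**Edge of stability.** Wu et al. (2024) show that GD leaves the oscillatory phase in finite time, after which small-stepsize asymptotics become applicable. The length of this phase is refined by Crawshaw and Liu (2026), Gong and Li (2026), Wen et al. (2026), and Musat and Boumal (2026). These papers concern the risk. Our Lemmas A.1 and A.2 are versions of their estimates, included for completeness.

The closest result on the direction is by Feng and Paudice (2026). In the more general setting of adversarial training, they prove an $O(\log\log t/\log t)$ rate for any stepsize without non-degeneracy, with an instance-dependent constant. Their proof uses a comparator moving along the max-margin ray, an idea related to our Lemma A.4.

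**Limiting dynamics.** As $\eta\to\infty$, rescaled GD becomes a batch perceptron (Tyurin, 2025; Musat and Boumal, 2026). Xiao and Jia (2026) approximate logistic GD from a large initialization by ideal geometric paths. Theorem 4.3 uses the perceptron limit and a limiting path in the same spirit, which we describe through the sweeping process of Moreau (1977). What it adds is the settling time.

## 3 Preliminaries

Let $(x_i,y_i)_{i=1}^n$ be the data, with $x_i\in\mathbb R^d$, $y_i\in\{\pm1\}$ and $n\ge2$. Put $z_i:=y_ix_i$. All norms are Euclidean.

**Assumption 1** (Bounded and separable data). We have $\|z_i\|\le1$ for all $i$, and some $w$ satisfies $m(w):=\min_i\langle z_i,w\rangle>0$.

We study
$$w_{t+1}=w_t-\eta\nabla L(w_t),\qquad L(w):=\frac1n\sum_{i=1}^n\ell(\langle z_i,w\rangle),\qquad \ell(a):=\log(1+e^{-a}).\tag{GD}$$
Wu et al. (2023) sum the losses, so their stepsize corresponds to $\eta/n$.

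**Definition 1** (Margins and support vectors).

- (A) $\hat w:=\arg\min\{\|w\|:m(w)\ge1\}$ is the SVM solution, and $\gamma:=1/\|\hat w\|$ is the margin.
- (B) $\mathcal S:=\{i:\langle z_i,\hat w\rangle=1\}$ is the support set.
- (C) $\nu:=\min_{i\notin\mathcal S}\langle z_i,\hat w\rangle-1\in(0,\infty]$ is the gap to the other samples.

By duality, $\hat w=\sum_{i\in\mathcal S}\beta_iz_i$ for some $\beta_i\ge0$. Every such representation has $\sum_i\beta_i=1/\gamma^2$, so
$$\langle\hat w,w\rangle\ge m(w)/\gamma^2\quad\text{for all }w.\tag{1}$$
The data are *non-degenerate* if the support vectors span $\mathbb R^d$ and all the $\beta_i$ can be chosen positive. Only Theorem 4.3 assumes this.

### 3.1 Space Decomposition

Consider any finite separable family $(z_i)$ in a Euclidean space $E$, with weights $\pi_i>0$. Call $i\in\mathcal S$ *essential* if $\beta_i>0$ in some dual representation. Let $\mathcal S^+$ be the set of essential indices, and let $\mathcal S^0:=\mathcal S\setminus\mathcal S^+$.

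Let $V:=\operatorname{span}\{z_i:i\in\mathcal S^+\}$, which contains $\hat w$. Let $P$ be the orthogonal projection onto $V$, and let $Q:=I-P$. Define
$$\Phi(v):=\sum_{i\in\mathcal S^+}\pi_ie^{-\langle z_i,v\rangle}+\langle\hat w,v\rangle,\qquad v\in V.$$

**Lemma 3.1** (One level).

- (A) *$\Phi$ is coercive and has a unique minimizer $p$. The numbers $\alpha_i:=\pi_ie^{-\langle z_i,p\rangle}$ satisfy $\sum_{\mathcal S^+}\alpha_iz_i=\hat w$. The least eigenvalue $\mu$ of $H:=\sum_{\mathcal S^+}\alpha_iz_iz_i^\top$ on $V$ lies in $(0,1]$.*
- (B) *If $\mathcal S^0\ne\emptyset$, then $(Qz_i)_{i\in\mathcal S^0}$ is separable.*

*Proof.* Averaging dual representations gives one with $\beta_i>0$ on all of $\mathcal S^+$. Then
$$\Phi(v)=\sum_{i\in\mathcal S^+}\big(\pi_ie^{-\langle z_i,v\rangle}+\beta_i\langle z_i,v\rangle\big).$$
Each summand is strictly convex and coercive in $\langle z_i,v\rangle$, so $\Phi$ is strictly convex and coercive on $V$. The equation $\nabla\Phi(p)=0$ gives the formula for $\hat w$. That formula implies $H\hat w=\hat w$, so $\mu\le1$.

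If (B) fails, the convex hull of $(Qz_i)_{\mathcal S^0}$ contains $0$. Thus $\sum_{\mathcal S^0}a_iz_i=\sum_{\mathcal S^+}b_iz_i$ for a probability vector $a$ and some real $b_i$. For small $\epsilon>0$,
$$\hat w=\sum_{\mathcal S^+}(\beta_i-\epsilon b_i)z_i+\epsilon\sum_{\mathcal S^0}a_iz_i$$
is a dual representation. It makes an index of $\mathcal S^0$ essential, a contradiction. ∎

**Definition 2** (Levels). Level 1 is the dataset in $\mathbb R^d$ with weights $1/n$. If a level has $\mathcal S^0\neq\emptyset$, the next level is $(Qz_i)_{i\in\mathcal S^0}$ in the space $QE$, with weights $\pi_ie^{-\langle z_i,p\rangle}$. The dimension drops each time, so there are $M\le d$ levels. A subscript $j$ marks the objects of level $j$. The spaces $V_j$ are mutually orthogonal, and we set
$$N:=(V_1\oplus\dots\oplus V_M)^\perp,\qquad\kappa:=\min\{\mu_M,\nu_M\}\in(0,1].$$
All of these objects depend on the data alone.

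### 3.2 Sweeping Paths

Let $\mathcal K(s):=\{w:m(w)\ge s\}$ for $s\ge0$. A *sweeping path* is a locally absolutely continuous curve with $v(s)\in\mathcal K(s)$ such that, for almost every $s$,
$$\langle v'(s),y-v(s)\rangle\ge0\quad\text{for all }y\in\mathcal K(s).\tag{2}$$
In words, the point moves only when the boundary of the polyhedron pushes it.

We use the following theorem of Moreau (1977). If nonempty closed convex sets $\mathcal K(s)$ are $\Lambda$-Lipschitz in Hausdorff distance, then each point of $\mathcal K(0)$ starts a unique such path, and $\|v'\|\le\Lambda$. Here we can take $\Lambda=1/\gamma$, because $\mathcal K(s)+a\hat w\subset\mathcal K(s+a)\subset\mathcal K(s)$ for $a\ge0$.

By (2), the distance between two sweeping paths never increases. By (1), the ray $s\hat w$ is a sweeping path.

## 4 Main Results

The proofs are in Appendix B. Write $\lambda_0:=\eta t$ and $\lambda_j:=\log\lambda_{j-1}$.

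**Theorem 4.1** (The exact implicit bias). *Suppose that Assumption 1 holds. For every $\eta>0$ and every $w_0$, there is $\xi\in N$ such that*
$$w_t=\sum_{j=1}^M(\lambda_j\hat w_j+p_j)+\xi+\rho_t,$$
*and the following hold as $t\to\infty$.*

- (A) *The risk satisfies $\eta\gamma^2t\,L(w_t)\to1$.*
- (B) *If $\mu_M\ne\min\{1,\nu_M\}$, then $\|\rho_t\|=O(\lambda_{M-1}^{-\kappa})$. Otherwise $\|\rho_t\|=O(\lambda_{M-1}^{-\kappa}\log\lambda_{M-1})$. The constants may depend on the data, $\eta$ and $w_0$.*
- (C) *The exponent is exact. For every dataset and every $\eta$, there is $w_0$ for which $\|\rho_t\|$ is not $O(\lambda_{M-1}^{-\kappa'})$ for any $\kappa'>\kappa$. Unless $M=\kappa=1$, Lebesgue-almost every $w_0$ has this property.*

**Comparison to Wu et al. (2023).** Non-degeneracy means $M=1$ and $N=\{0\}$. Their potential is $G(v)=\sum_{\mathcal S}e^{-\langle z_i,v\rangle}$ on $\hat w^\perp$. Let $\bar{\mathcal P}$ be the projection onto $\hat w^\perp$. Since $\Phi(a\hat w+v)=e^{-a}G(v)/n+a/\gamma^2$, the minimizer of $G$ is $\bar{\mathcal P}p_1$. Their $O(1/\log t)$ bound thus becomes
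$$G(\bar{\mathcal P}w_t)-\min G=O(t^{-2\kappa}\log^2t).$$

**The role of non-degeneracy.** Positive dual coefficients ($M=1$) are necessary and sufficient for $\bar{\mathcal P}w_t$ to be bounded. Without them, it grows like $\hat w_2\log\log t$. The residual still vanishes, but only as a power of $\log t$ when $M=2$, as a power of $\log\log t$ when $M=3$, and so on.

The spanning condition is not needed for convergence, but without it the limit can depend on the stepsize. For example, take $z_1=(\frac13,0)$, $z_2=(\frac23,\frac13)$ and $w_0=0$. The second coordinate is increasing and equals $\eta/12$ after one step, so $\|\xi\|\ge\eta/12$.

The next theorem has no hidden dependence on the problem. Define
$$s_t:=\log(1+\eta\gamma^2t),\qquad R:=1+\eta+\gamma\|w_0\|,\qquad\Delta_t:=\sqrt{\frac{\log n}{s_t}}+\frac R{s_t}.$$

**Theorem 4.2** (Worst-case rates in finite time). *There are absolute constants $C,c>0$ such that the following hold under Assumption 1, for every $\eta>0$.*

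- (A) *For every $w_0$ and every $t\ge0$, including the oscillatory phase,*
$$\gamma\|w_t-s_t\hat w\|\le C\big(R+\sqrt{s_t\log n}\big).$$
- (B) *For every $w_0$ and every $t$ with $s_t\ge14(R+\log n)$,*
$$\frac12\Big\|\frac{w_t}{\|w_t\|}-\frac{\hat w}{\|\hat w\|}\Big\|^2\le1-\frac{m(w_t)}{\gamma\|w_t\|}\le C\Delta_t^2.$$
- (C) *Let $w_0=0$, $n\ge4$ and $0<\gamma\le1/2$, and let $t$ be as in (B). There is a dataset of $n$ points in $\mathbb R^3$ with margin $\gamma$ on which*
$$\Big\|\frac{w_t}{\|w_t\|}-\frac{\hat w}{\|\hat w\|}\Big\|\ge c\Delta_t.$$

**Margin maximization.** In the setting of (C), the worst-case angle is $\Theta(\Delta_t)$ and the worst-case relative margin gap is $\Theta(\Delta_t^2)$. For small $\epsilon$, the time from which a gap of at most $\epsilon$ is guaranteed therefore satisfies
$$\log(1+\eta\gamma^2t)=\Theta\Big(\frac{\log n}{\epsilon}+\frac\eta{\sqrt\epsilon}\Big).$$
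Faster directional rates, such as the one in Ji and Telgarsky (2021), have constants that depend on the geometry of the support vectors. Part (C) shows that this dependence cannot be removed.

**The delay on a fixed dataset.** An exponential delay also occurs outside the worst case. Run the batch perceptron
$$u_0=0,\qquad u_{k+1}=u_k+\frac1n\sum_i\chi(\langle z_i,u_k\rangle)z_i,$$
where $\chi$ equals $1,\frac12,0$ on negative, zero and positive arguments. It stops at a point $u_*$ with $m(u_*)>0$. Let $v$ be the sweeping path from $u_*$, and define
$$a_*:=\inf\{a\geq 0:v(a)=a\hat w\}.$$

**Theorem 4.3** (The settling time). *Fix a non-degenerate dataset satisfying Assumption 1, let $w_0=0$, and fix $\epsilon>0$. Let $T_\epsilon(\eta)$ be the least $T\ge1$ such that $\|\rho_t\|\le\epsilon$ for all $t\ge T$. Then $0<a_*<\infty$, and*
$$\log T_\epsilon(\eta)=a_*\eta+O(\sqrt\eta)\qquad\text{as }\eta\to\infty.$$

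On a fixed dataset, a large stepsize makes the risk tiny within a bounded number of steps (Musat and Boumal, 2026). Theorem 4.3 shows that the same stepsize postpones the asymptotic regime exponentially, with an exponent that does not depend on the tolerance $\epsilon$.

## 5 Techniques Overview

This section is informal. Complete arguments are in the appendices.

**Step 1: the oscillations leave a bounded displacement.** By the argument of Wu et al. (2024), GD becomes stable at a time $\tau$ with $\gamma\|w_\tau\|=O(R+\log n)$.

**Step 2: the displacement adds in squares.** A triangle inequality at time $\tau$ would charge $R/s_t$ to the margin gap. We show instead that $\gamma^2\|w_t\|^2-\psi_t^2$ is nonincreasing, where $\psi_t=\log(1/L(w_t))+O(1)$. This reduces the charge to $R^2/s_t^2$.

**Step 3: the displacement can be permanent.** For the lower bound, we trap one coordinate near a cycle of period three for $\Omega(1/\gamma^2)$ steps. Each step adds $\Omega(\eta\gamma)$ to another coordinate, which is orthogonal to $\hat w$ and never decreases.

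**Step 4: the dynamics reproduce themselves in logarithmic time.** In the time $x=\eta t$, GD is a gradient flow for the exponential loss with an $O(x^{-2})$ error. Take $z_1=(\gamma,0)$, $z_2=(\gamma,\epsilon)$ and $w=(a,b)$. Then
$$\dot b\approx\tfrac\epsilon2e^{-\gamma a}e^{-\epsilon b},\qquad e^{-\gamma a}\approx\frac{2}{\gamma^2x}.$$
In the time $s=\log x$, this reads $b'\approx\gamma^{-2}\epsilon e^{-\epsilon b}$, which is again an exponential-loss flow. We prove that its error is $O(s^{-2})$, of the same form as before. An induction on the levels then gives Theorem 4.1(B).

**Step 5: the slowest mode is rarely absent.** Two trajectories that differ, at a late time, along the bottom eigenvector of $H_M$ cannot both converge faster than the claimed rate. Fubini's theorem turns this into a statement about almost every initialization.

## 6 Conclusion

We have located the iterates of constant-stepsize GD up to a vanishing error on all separable data, found the exact exponent of that error, and determined the worst-case finite-time rates. Large stepsizes preserve the max-margin bias but delay it exponentially. We do not know whether the $O(\sqrt\eta)$ window in Theorem 4.3 can be narrowed.

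## Appendix A: The Dynamics of Constant-Stepsize GD

### A.1 Notation

Let $\sigma(a):=1/(1+e^a)$, so that $\sigma=-\ell'=1-e^{-\ell}$. Write $L_t:=L(w_t)$ and $g_t:=\frac1n\sum_i\sigma(\langle z_i,w_t\rangle)$. The definitions give
$$-\langle\nabla L(w_t),\hat w\rangle\ge g_t,\qquad\gamma g_t\le\|\nabla L(w_t)\|\le g_t\le\min\{1,L_t\},\qquad L(w)\le e^{-m(w)}.\tag{3}$$
Call a time $\tau$ *stable* if $L_\tau\le\frac1{2(n+\eta)}$.

Differential relations hold almost everywhere. The positive constants $c,C$ may change from line to line.

### A.2 Entering the Stable Phase

**Lemma A.1** (After Wu et al., 2024). *For all $t$, we have $\gamma\|w_t\|\le2(s_t+R)$. A first stable time $\tau$ exists, and $s_\tau\le2\log n+6R$.*

*Proof.* Fix $t$ and put $u:=(s_t+\eta/2)\hat w$. By convexity and (3),
$$\begin{aligned}\|w_{k+1}-u\|^2-\|w_k-u\|^2&=2\eta\langle\nabla L(w_k),s_t\hat w-w_k\rangle+\eta^2\big(\langle\nabla L(w_k),\hat w\rangle+\|\nabla L(w_k)\|^2\big)\\&\le2\eta(e^{-s_t}-L_k).\end{aligned}$$
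Sum over $k<t$, and use $\eta\gamma^2te^{-s_t}\le1$ and $\gamma\|w_0-u\|\le s_t+R-1$:
$$\gamma^2\|w_t-u\|^2+2\eta\gamma^2\sum_{k<t}L_k\le(s_t+R-1)^2+2\le2(s_t+R)^2.$$
The first inequality, together with $\gamma\|u\|\le s_t+R-1$, gives the norm bound.

If no $k<t$ is stable, the same display gives
$$e^{s_t}-1\le2(n+\eta)(s_t+R)^2\le2nR^3(1+s_t)^2\le8nR^3e^{s_t/2}.$$
Hence $s_t\le2\log(9nR^3)\le2\log n+6R$. ∎

**Lemma A.2** (The stable phase). *If $\tau$ is stable, then so is every $t\ge\tau$, and*
$$L_t-L_{t+1}\ge\eta\gamma^2(1-\eta L_t)g_t^2,\qquad g_t\ge(1-nL_t)L_t\ge L_t/2,\tag{4}$$
$$m(w_t)\ge\log\frac1{2nL_t}>0,\qquad L_t\le8e^{-s_{t-\tau+1}}.\tag{5}$$

*Proof.* Let $t$ be stable. The step has length at most $\eta L_t\le1/2$. Since $\ell''(a+b)\le e^{|b|}\sigma(a)$, the Hessian has norm at most $2L_t$ along the step. Taylor's theorem and (3) give the first part of (4). In particular, $t+1$ is stable.

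Each individual loss satisfies $\ell_i\le nL_t\le1/2$. Thus $1-e^{-\ell_i}\ge(1-nL_t)\ell_i$, which is the second part of (4). Also $e^{-\langle z_i,w_t\rangle}=e^{\ell_i}-1\le2nL_t<1$, which is the first part of (5).

Finally, (4) gives $1/L_{t+1}\ge1/L_t+\eta\gamma^2/8$. Since $1/L_\tau\ge(1+\eta\gamma^2)/8$, the last bound follows. ∎

### A.3 Two Finite-Time Estimates

**Lemma A.3** (An energy inequality). *If $\tau$ is stable and $t\ge\tau$, then*
$$\gamma^2\|w_t\|^2\le\gamma^2\|w_\tau\|^2+\big(m(w_t)+\log(2n)+3\big)^2.$$

*Proof.* Define
$$\psi_t:=\log(1/L_t)+3-4(n+\eta)L_t.$$
By stability, $\psi_t-\log(1/L_t)\in[1,3]$. By (4),
$$\log\frac{L_t}{L_{t+1}}\ge\frac{L_t-L_{t+1}}{L_t}\ge\eta\gamma^2g_t\big(1-(n+\eta)L_t\big),\qquad L_t-L_{t+1}\ge\frac{\eta\gamma^2g_tL_t}4.$$
Together these give $\psi_{t+1}-\psi_t\ge\eta\gamma^2g_t$.

Next we use an entropy bound of the kind found in Musat and Boumal (2026). Since $a\le\log(1/\sigma(a))$, Jensen's inequality gives $-\langle\nabla L(w_t),w_t\rangle\le g_t\log(1/g_t)$. Using $g_t\ge L_t/2$ and $\eta g_t\le1/2$, we get
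$$\|w_{t+1}\|^2-\|w_t\|^2\le2\eta g_t\Big(\log\frac2{L_t}+\frac14\Big)\le2\eta g_t\psi_t.$$
Therefore
$$\gamma^2\big(\|w_{t+1}\|^2-\|w_t\|^2\big)\le2\psi_t(\psi_{t+1}-\psi_t)\le\psi_{t+1}^2-\psi_t^2.$$
Sum from $\tau$, and note that $0<\psi_t\le m(w_t)+\log(2n)+3$ by (5). ∎

**Lemma A.4** (Tracking a sweeping path). *Let $\tau$ be stable, and let $v$ be the sweeping path from $w_\tau$. For every $k\ge0$,*
$$\gamma^2\|w_{\tau+k}-v(s_k)\|^2\le2s_k\log(44n).$$

*Proof.* Put $w:=w_{\tau+k}$. We first advance the path and then the iterate.

By (5), $w+\log(16n)\hat w\in\mathcal K(s)$ for $s\le s_{k+1}$. For such $s$, (2) gives
$$\frac d{ds}\|w-v(s)\|^2\le2\log(16n)\langle v'(s),\hat w\rangle\le\frac{2\log(16n)}{\gamma^2}.$$
By convexity and $\eta L(w)\le1/2$, the GD step increases the squared distance to $v(s_{k+1})$ by at most
$$2\eta\big(e^{-s_{k+1}}-L(w)\big)+\eta^2L(w)^2\le2\eta e^{-s_{k+1}}\le\frac{2(s_{k+1}-s_k)}{\gamma^2}.$$
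Add the two increments, sum over $k$, and use $16e<44$. ∎

### A.4 Perturbed Exponential Flows

**Lemma A.5** (Expansion of a perturbed flow). *Take a weighted separable family in $E$, with levels defined as in Definition 2. Let $F(w):=\sum_i\pi_ie^{-\langle z_i,w\rangle}$. Suppose that a locally absolutely continuous curve satisfies*
$$\dot w(x)=-\nabla F(w(x))+O(x^{-2})\qquad\text{as }x\to\infty.\tag{6}$$
*Then $xF(w(x))\to\|\hat w\|^2$. Moreover, $w(x)$ has the expansion of Theorem 4.1 with the bound (B), where $\lambda_0:=x$.*

*Proof.* We use the following comparison twice. If $D\ge0$ and $D'\le-cD^2+Cx^{-2}$, then $D=O(1/x)$. Indeed, for large $B$, the function $B/x$ is a strict supersolution that starts above $D$.

**Step 1: logarithmic time.** Since $\|\nabla F\|\ge\gamma F$, (6) gives $\frac d{dx}F\le-\frac{\gamma^2}2F^2+O(x^{-4})$. Hence $F(w(x))=O(1/x)$.

Put $r(s):=w(e^s)-s\hat w$. Then
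$$r'=\sum_i\pi_ie^{-(\langle z_i,\hat w\rangle-1)s}e^{-\langle z_i,r\rangle}z_i-\hat w+O(e^{-s}).\tag{7}$$
The bound on $F$ shows that $r'$ is bounded, so $\|r\|=O(s)$. It also shows that $\langle z_i,r\rangle\ge-C$ for $i\in\mathcal S$, so $\langle\hat w,r\rangle\ge-C$.

Using $ae^{-a}\le1$ in (7), we obtain $\langle r,r'\rangle\le C$. Thus $\|r\|=O(\sqrt s)$, and the terms of (7) with $i\notin\mathcal S$ are $O(e^{-cs})$.

**Step 2: convergence in $V$.** Define
$$F_0(r):=\sum_{i\in\mathcal S^0}\pi_ie^{-\langle z_i,r\rangle},\qquad\Psi(r):=\Phi(Pr)-\Phi(p)+F_0(r)\ge0.$$
By Step 1, $r'=-\nabla\Psi(r)+O(e^{-cs})$, so
$$\frac d{ds}\Psi(r)\le-\frac12\|\nabla\Psi(r)\|^2+O(e^{-2cs}).$$
In particular $\Psi(r)$ is bounded. By coercivity, so is $\delta:=Pr-p$.

Lemma 3.1(B) gives $F_0\le C\|Q\nabla\Psi\|$. Hence $\|\nabla\Phi(Pr)\|\le\|\nabla\Psi\|+CF_0\le C\|\nabla\Psi\|$. By convexity,
$$\Psi\le\|\nabla\Phi(Pr)\|\,\|\delta\|+F_0\le C\|\nabla\Psi\|.$$
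The comparison now gives $\Psi(r)=O(1/s)$. Therefore $F_0=O(1/s)$ and $\delta\to0$. It follows that $xF(w(x))\to\sum_{\mathcal S^+}\alpha_i=\|\hat w\|^2$.

Since $\nabla\Phi(p+\delta)=H\delta+O(\|\delta\|^2)$, projecting (7) onto $V$ gives
$$\|\delta\|'\le-(\mu-C\|\delta\|)\|\delta\|+CF_0+\mathcal E(s).\tag{8}$$
Here $\mathcal E(s)=O(e^{-cs})$ bounds the non-support terms and the error in (7).

**Step 3: the case $\mathcal S^0=\emptyset$.** Here $\|Qr'\|\le\mathcal E$, so $Qr$ converges to some $\xi\in V^\perp$. Thus $r$ is bounded. This improves the bound on $\mathcal E$ to $O(e^{-\bar\nu s})$, where $\bar\nu:=\min\{1,\nu\}$. Consequently $Qr-\xi=O(e^{-\bar\nu s})$.

Since $\delta\to0$, (8) first shows that $\|\delta\|$ decays exponentially, so it is integrable. Grönwall's inequality applied to (8) then gives
$$\|\delta(s)\|\le Ce^{-\mu s}\Big(1+\int_0^se^{(\mu-\bar\nu)a}\,da\Big).$$
As $\min\{\mu,\bar\nu\}=\kappa$ and $e^s=x$, this is the claim for $M=1$.

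**Step 4: the case $\mathcal S^0\ne\emptyset$.** Now (8) gives $\delta=O(1/s)$. Project (7) onto $V^\perp$ and replace $Pr$ by $p$. The replacement costs $O(F_0\|\delta\|)=O(s^{-2})$, so $q:=Qr$ satisfies
$$q'=\sum_{i\in\mathcal S^0}\pi_ie^{-\langle z_i,p\rangle}e^{-\langle Qz_i,q\rangle}Qz_i+O(s^{-2}).$$
This is (6) for the next level. Apply the induction hypothesis on $M$ to $q$, and substitute into
$$w(x)=\hat w\log x+p+q(\log x)+O(1/\log x).$$
The last term is $O(\lambda_{M-1}^{-\kappa})$ because $M\ge2$ and $\kappa\le1$. ∎

## Appendix B: Proofs of the Main Theorems

### B.1 Proof of Theorem 4.1

**Parts (A) and (B).** Interpolate the iterates linearly, with $w(\eta t)=w_t$. By Lemmas A.1 and A.2, both $e^{-\langle z_i,w_t\rangle}$ and $\|w_{t+1}-w_t\|$ are $O(1/t)$. Since $\sigma(a)=e^{-a}+O(e^{-2a})$, the interpolation satisfies (6) with $\pi_i=1/n$. Also $L_t/F(w_t)\to1$. Lemma A.5 gives both parts.

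For (C), write $\lambda:=\lambda_{M-1}$. Between integer times the residual changes by $O(1/t)$. At any level, pairing (7) with that level's $\hat w$ gives
$$\langle\hat w,\delta\rangle'=F_0+\sum_{i\notin\mathcal S}\pi_i\langle z_i,\hat w\rangle e^{-(\langle z_i,\hat w\rangle-1)s-\langle z_i,r\rangle}+O(\|\delta\|+e^{-s}).\tag{9}$$
At level $j$, we have $s=\lambda_j$, and $\delta$ is the $V_j$-component of the residual. There are three cases.

**Case 1: $\kappa=\nu_M<1$.** Suppose that $\rho_t=o(\lambda^{-\kappa})$. At level $M$, the curve $r$ is bounded and $\delta=o(e^{-\kappa s})$. So (9) is at least $ce^{-\kappa s}$ for large $s$. Integrating to infinity gives $|\langle\hat w_M,\delta\rangle|\ge ce^{-\kappa s}$, a contradiction. Thus (C) holds for every $w_0$.

**Case 2: $\kappa=1$.** First let $M\ge2$, and suppose that $\rho_t=o(1/\lambda)$. At level $M-1$, we have $\delta=o(1/s)$. Lemma A.5 applied to level $M$ gives $F_0\ge c/s$. Then (9) forces $\langle\hat w_{M-1},\delta\rangle\to\infty$, a contradiction. Again (C) holds for every $w_0$.

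If $M=1$, the trajectory initialized at $w_1$ has residual $\rho_{t+1}+\hat w\log(1+1/t)$. So the initializations $w_0$ and $w_1$ cannot both have residual $o(1/t)$.

**Case 3: $\kappa=\mu_M<\min\{1,\nu_M\}$.** Fix a rational $\kappa'\in(\kappa,\min\{1,\nu_M\})$ and a large integer $K$. Let $B$ be the set of $w_0$ for which some $\xi\in N$ with $\|\xi\|\le K$ gives
$$\|\rho_t\|\le K\lambda^{-\kappa'}\quad\text{for all }t\ge K.$$
This set is closed, since $\xi$ ranges over a compact set. There are countably many pairs $(\kappa',K)$, so it suffices to prove that $B$ is null. The constants below are uniform over $B$.

*Step 1: the difference of two trajectories.* Let $\zeta_t$ be the difference of two trajectories started in $B$. By the mean value theorem,
$$\zeta_{t+1}=\Big(I-\sum_ia_{i,t}z_iz_i^\top\Big)\zeta_t,$$
where $a_{i,t}$ is $\frac\eta n\ell''$ evaluated between the two margins of sample $i$.

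Put $h_j:=d\lambda_j/dt=\eta/(\lambda_0\cdots\lambda_{j-1})$. Each sample leaves the recursion of Definition 2 at some level $j$, and it has $\langle z_i,\hat w_k\rangle=1$ for $k<j$.

- If it is essential at level $j$, then $z_i\in V_1\oplus\dots\oplus V_j$. The expansion gives $\frac\eta ne^{-\langle z_i,w_t\rangle}=\alpha_ih_je^{-\langle z_i,\rho_t\rangle}$.
- Otherwise it is not a support vector at level $j$. The same quantity is then $O\big(h_j\lambda_{j-1}^{-\nu_j}\prod_{k=j}^{M-1}\lambda_k^C\big)$.

Since $\ell''(a)=e^{-a}(1+O(e^{-a}))$, we conclude that
$$a_{i,t}=\begin{cases}\alpha_ih_j\big(1+O(\lambda^{-\kappa'})\big)&\text{if $i$ is essential at level }j,\\O(h_M\lambda^{-\kappa'})&\text{if $i$ is never essential.}\end{cases}\tag{10}$$

Let $v\in V_M$ be a unit eigenvector of $H_M$ with eigenvalue $\kappa$. We claim that, for a sufficiently large $T$, no pair has $\zeta_T=\epsilon v$ with $\epsilon>0$. Suppose that one does. The weights in (10) are nonnegative and tend to zero, so $\|\zeta_t\|\le\epsilon$ for $t\ge T$.

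*Step 2: the earlier levels.* Let $\Pi$ be the projection onto $V_1\oplus\dots\oplus V_{M-1}$, which is zero if $M=1$. The essential samples of the levels below $M$ span this space and have weights at least $ch_{M-1}$. All other weights are $O(h_M)=O(h_{M-1}/\lambda)$. Hence
$$\|\Pi\zeta_{t+1}\|\le(1-ch_{M-1})\|\Pi\zeta_t\|+C\epsilon h_{M-1}/\lambda.$$
We have $\Pi\zeta_T=0$, and $\lambda(t)/\lambda(t+1)\ge1-ch_{M-1}/2$ for large $t$. Induction gives $\|\Pi\zeta_t\|\le2C\epsilon/(c\lambda)$.

*Step 3: the slow mode.* Put $b_t:=\langle v,\zeta_t\rangle$. The essential samples of the earlier levels are orthogonal to $v$. By (10) and Step 2,
$$b_{t+1}=(1-\kappa h_M)b_t+O(\epsilon h_M\lambda^{-\kappa'}).$$
Also $\lambda(t+1)^\kappa=\lambda(t)^\kappa(1+\kappa h_M+O(h_M/t))$. Since $h_M=O(1/t)$, $1/t=O(1/\lambda)$ and $|b_t|\le\epsilon$, we get
$$\lambda(t+1)^\kappa b_{t+1}-\lambda(t)^\kappa b_t=O(\epsilon h_M\lambda^{\kappa-\kappa'}).$$
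The right side is summable, because $h_M=\lambda'/\lambda$ and $\kappa'>\kappa$. So for large $T$ and all $t\ge T$,
$$\lambda(t)^\kappa b_t\ge\epsilon\big(\lambda(T)^\kappa-C\big)\ge\epsilon.$$
But both trajectories start in $B$ and $v\perp N$, so $b_t=O(\lambda^{-\kappa'})$. This contradiction proves the claim.

*Step 4: measure zero.* The image of $B$ under $w_0\mapsto w_T$ is $\sigma$-compact, and it meets each line parallel to $v$ at most once. By Fubini's theorem it is null.

The Jacobian determinant $\det(I-\eta\nabla^2L)$ of one GD step is real analytic and tends to $1$ along the ray $s\hat w$. It therefore vanishes only on a null set. Elsewhere the step is a local diffeomorphism, so preimages of null sets are null. Applying this $T$ times shows that $B$ is null. ∎

### B.2 Proof of Theorem 4.2

All constants in this proof are absolute. Let $\tau$ be the first stable time. We use the inequality $s_t\le s_\tau+s_{t-\tau}$ for $t\ge\tau$.

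**Part (A).** For $t\le\tau$, Lemma A.1 gives $\gamma\|w_t-s_t\hat w\|\le3s_t+2R$.

The sweeping path from $w_\tau$ stays within $\|w_\tau\|$ of the path $s\hat w$. So for $t\ge\tau$, Lemmas A.1 and A.4 give
$$\gamma\|w_t-s_t\hat w\|\le\sqrt{2s_t\log(44n)}+\gamma\|w_\tau\|+s_\tau\le\sqrt{2s_t\log(44n)}+3s_\tau+2R.$$
In both cases, the claim follows from $\min\{s_t,s_\tau\}\le\sqrt{2s_t\log n}+6R$.

**Part (B).** The condition on $t$ implies $t\ge\tau$. By (5),
$$m(w_t)\ge s_t-s_\tau-\log(16n)\ge s_t-6R-7\log n\ge s_t/2.\tag{11}$$
The left inequality in (B) follows from (1). For the right one, Lemma A.1 gives $\gamma\|w_\tau\|\le4\log n+14R$. Since $m(w_t)\le\gamma\|w_t\|$, Lemma A.3 and (11) yield
$$1-\frac{m(w_t)}{\gamma\|w_t\|}\le\frac{\gamma^2\|w_t\|^2}{m(w_t)^2}-1\le C\Big(\frac{\log n}{s_t}+\frac{(R+\log n)^2}{s_t^2}\Big)\le C\Delta_t^2.$$

**Part (C).** In both datasets below, every sample has first coordinate $\gamma$, and one sample equals $(\gamma,0,0)$. So $\hat w=(1/\gamma,0,0)$.

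Write $w_k=(a_k,b_k,\omega_k)$. In both datasets $b_k$ is nondecreasing. Lemma A.1 gives $\gamma\|w_t\|\le3s_t$, so the directional error is at least $\gamma b_t/(3s_t)$.

It suffices to achieve $\gamma b_t\ge c\sqrt{s_t\log n}$ on one dataset and $\gamma b_t\ge c\eta$ on another. The second is needed only when $\eta$ exceeds an absolute constant, since otherwise $R\le C\sqrt{s_t\log n}$.

*The sample-size term.* Let $\epsilon:=\gamma\sqrt{\log(n)/s_t}\le\gamma$. Take $(\gamma,0,0)$ and $n-1$ copies of $(\gamma,\epsilon,0)$.

If $\epsilon b_t>\log(n-1)$, then $\gamma b_t\ge\frac12\sqrt{s_t\log n}$. Otherwise, for all $k\le t$,
$$(n-1)\sigma(\gamma a_k+\epsilon b_k)\ge(n-1)e^{-\epsilon b_k}\sigma(\gamma a_k)\ge\sigma(\gamma a_k).$$
Hence $b_{k+1}-b_k\ge\frac\epsilon{2\gamma}(a_{k+1}-a_k)$. Since $\gamma a_t\ge s_t/2$ by (11), we get $\gamma b_t\ge\frac14\sqrt{s_t\log n}$.

*The stepsize term.* Let $n_0:=\lfloor(n-1)/3\rfloor\ge n/6$. Take $2n_0$ copies of $(\gamma,\gamma,\frac12)$ and $n_0$ copies of $(\gamma,\gamma,-\frac12)$. Let the remaining samples equal $(\gamma,0,0)$.

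Put $h:=\eta n_0/(2n)\ge\eta/12$, which we may assume is large. With $A_k:=\gamma(a_k+b_k)$ and $\sigma_k^\pm:=\sigma(A_k\pm\omega_k/2)$, GD reads
$$\omega_{k+1}=\omega_k+2h\sigma_k^+-h\sigma_k^-,\qquad b_{k+1}=b_k+2h\gamma(2\sigma_k^++\sigma_k^-).$$
In particular, $\omega_1=h/2$.

Let $T:=\lfloor1/(2400\gamma^2)\rfloor$. For $k\le T$, we have $0\le A_k\le2\eta\gamma^2k\le h/100$. Using $\sigma(a)=1-\sigma(-a)$, we can write
$$\omega_{k+1}=\begin{cases}\omega_k-h+\theta_k,&\omega_k>0,\\\omega_k+2h-\theta_k,&\omega_k<0,\end{cases}\qquad\frac h2e^{-|\omega_k|/2}\le\theta_k\le3he^{h/100-|\omega_k|/2}.\tag{12}$$
For large $h$, this gives $\theta_k\le1$ whenever $|\omega_k|\ge h/5$.

Suppose that $\omega_k\in J:=[h/4,3h/4]$, and consider the next three updates, as far as their indices are at most $T$. Then $\omega_{k+1}$ is within $1$ of $\omega_k-h$, and $\omega_{k+2}$ is within $1$ of $\omega_k+h$. All three points have modulus at least $h/5$, and
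$$\omega_{k+3}-\omega_k=\theta_k-\theta_{k+1}+\theta_{k+2}\in[-1,2].$$
Near the ends of $J$, this drift points inward:

- If $\omega_k\le h/3$, then $|\omega_{k+1}|\ge2h/3-1$, and (12) gives $\theta_k>\theta_{k+1}$.
- If $\omega_k\ge2h/3$, then $|\omega_{k+1}|\le h/3$, and (12) gives $\theta_{k+1}>\theta_k+\theta_{k+2}$.

Thus $\omega_{k+3}\in J$. By induction, $|\omega_k|/2\ge h/10>A_k$ for $1\le k\le T$.

It follows that $\max\{\sigma_k^+,\sigma_k^-\}\ge1/2$ for $0\le k\le T$. Hence
$$\gamma b_{T+1}\ge(T+1)h\gamma^2\ge h/2400.$$
Finally, $\eta\gamma^2t\ge s_t>\eta$ gives $t\ge T+1$. So $\gamma b_t\ge c\eta$. ∎

### B.3 Proof of Theorem 4.3

Here $\rho_t=w_t-\hat w\log(\eta t)-p_1$. Constants may depend on the data and on $\epsilon$, but not on $\eta$, which is taken large.

**Step 1: the perceptron limit.** This step is known (Tyurin, 2025; Musat and Boumal, 2026). While $m(u_k)\le0$, each update increases $\|u_k\|^2$ by at most $1$ and increases $\langle u_k,\hat w\rangle$ by at least $1/(2n)$. So the perceptron reaches $u_*$ at some finite step $K$.

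For $k\le K$,
$$|\sigma(\langle z_i,w_k\rangle)-\chi(\langle z_i,u_k\rangle)|\le\|w_k-\eta u_k\|+e^{-c\eta}.$$
Induction gives $\|w_K-\eta u_*\|\le(1+\eta)^Ke^{-c\eta}$. In particular, $K$ is stable.

The curve $s\mapsto\eta v(s/\eta)$ is the sweeping path from $\eta u_*$, so it stays within $o(1)$ of the path from $w_K$. For $t\ge2K$, we have $s_{t-K}=\log(\eta t)+O(1)$. With $f(a):=\|v(a)-a\hat w\|$, Lemma A.4 therefore gives
$$\|\rho_t\|=\eta f(s/\eta)+O(\sqrt s),\qquad s:=\log(\eta t),\quad t\ge2K.\tag{13}$$

**Step 2: the path merges with the ray.** Put $r:=v(a)-a\hat w$. Then $\langle z_i,r\rangle\ge0$ for $i\in\mathcal S$, and $\langle v',r\rangle\le0$ by (2). By non-degeneracy,
$$\tfrac12(f^2)'\le-\langle\hat w,r\rangle=-\sum_{i\in\mathcal S}\alpha_i|\langle z_i,r\rangle|\le-cf.$$
So $f'\le-c$ while $f>0$. Since $f(0)>0$, we have $0<a_*<\infty$. Moreover, $f(a)\ge c(a_*-a)$ before $a_*$, and $f=0$ afterwards.

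**Step 3: the lower bound.** Choose $t$ with $s=a_*\eta-B\sqrt\eta+O(1)$, for a large constant $B$. By (13), $\|\rho_t\|\ge(cB-C)\sqrt\eta>\epsilon$. Hence $\log T_\epsilon\ge a_*\eta-O(\sqrt\eta)$.

**Step 4: the upper bound.** By (13), there is a step with logarithmic time $s_*=a_*\eta+O(1)$ at which the residual is $O(\sqrt\eta)$.

For $t\ge2K$, (5) gives $e^{-\langle z_i,w_t\rangle}\le C/(\eta t)$ and $\|w_{t+1}-w_t\|\le C/t$. So the interpolated iterates satisfy (7) with error $O(\eta e^{-s})$, uniformly in $\eta$.

Put $\rho(s):=w(e^s)-s\hat w-p_1$. Using $\hat w=\sum_{\mathcal S}\alpha_iz_i$, and $ae^{-a}\le1$ for the non-support terms, we obtain
$$\langle\rho,\rho'\rangle\le-\sum_{i\in\mathcal S}\alpha_i\langle z_i,\rho\rangle\big(1-e^{-\langle z_i,\rho\rangle}\big)+Ce^{-cs}+C\eta e^{-s}\|\rho\|.$$
We have $a(1-e^{-a})\ge\frac12\min\{|a|,a^2\}$, and the support vectors span $\mathbb R^d$. So the sum is at least $c\min\{\|\rho\|,\|\rho\|^2\}$.

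For $s\ge s_*$ and large $\eta$, it follows that $\|\rho\|'\le-c$ whenever $\|\rho\|\ge\epsilon/2$. The residual therefore falls below $\epsilon$ by logarithmic time $s_*+O(\sqrt\eta)$ and stays there. Hence $\log T_\epsilon\le a_*\eta+O(\sqrt\eta)$. ∎
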